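# Failure of the integral maximum principle for almost all sufficiently overlapping control delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems on $[0,T]$ in which the control also enters at earlier times $r_1(t),\dots,r_k(t)$, where $r_i\in C^2$, $r_i(t)<t$ and $r_i'>0$. For constant delays, Pontryagin's maximum principle is known to hold in integral form. We perturb arbitrary given delays by an arbitrarily small random $C^\infty$ function. Almost surely, the integral principle then holds for all problems with free end point if and only if the graph generated by the delays is hyperfinite. In particular it fails almost surely when $\sum_i\int_{\{r_i\ge0\}}\min(1,r_i')\,dt>T$. Near two constant delays $\delta_1,\delta_2$ the exact threshold is $T=\delta_1+\delta_2$. If these are incommensurable, an explicit quadratic problem is almost surely a counterexample above the threshold.

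## Introduction

A classical example, usually attributed to Bolza, asks for the minimum of
$$\int_0^T\big[x^2(t)+\varepsilon\big(1-u^2(t)\big)\big]dt,\qquad \dot x=u,\quad x(0)=0,\quad |u|\le1 .$$
Ever faster switching between $u=1$ and $u=-1$ drives the cost to zero, and no control attains this value. Mixing controls in this way is the basis of relaxation theory. It also underlies the multiple needle variations by which Ioffe & Tichomirov [11] prove the maximum principle.

Tauchnitz [19] carries these variations over to multiprocesses, to the infinite horizon and to Volterra equations. For delayed controls under boundary and state constraints he takes another route, which needs constant commensurable delays. The obstacle is that a switching pattern must be fine and, at the same time, nearly invariant under every delay.

For arbitrary constant delays, the required mixing was established by Warga & Zhu [20]. Boccia & Vinter [4] used it to prove the maximum principle in integral form, in which all delayed values of the control are varied together. Earlier maximum principles for problems with delays are due to Matveev [15] and Arutyunov & Mardanov [2]. Matveev [16] showed that the integral and pointwise forms are not equivalent. For the relaxation of delayed controls see also [18].

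We ask what happens for *typical* variable delays, and find that constant delays are misleading. Once the delays overlap enough, a small random perturbation almost surely leaves no fine, nearly invariant switching pattern. The integral maximum principle is then false (Theorem 1.3). For two nearly constant delays and a long enough horizon, a delayed version of Bolza's problem even acquires a solution, and this solution violates the principle (Theorem 1.6).

The key is a spectral gap for rapidly oscillating functions. Such gaps are known for Möbius maps with algebraic coefficients, by Bourgain & Yehudayoff [6] and Boutonnet, Ioana & Salehi Golsefidy [7]. Their proofs use arithmetic and product theorems in Lie groups, and they give a stronger expansion property than we need. We are not aware of an earlier result for typical smooth maps. From this line of work, which starts with [5], we take the idea of testing each frequency with a walk of logarithmic length. The remaining argument is modelled on random lifts of finite graphs [1, 3], especially the path count of Mohanty, O'Donnell & Paredes [17].

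Section 1 states the results and derives them from one inequality, Theorem C.1. The appendix contains its proof and the supporting lemmas.

## Important notation

- $I=[0,T]$ is the time interval and $|A|$ is the Lebesgue measure of $A$.
- For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$.
- A sequence $(g_\nu)$ *oscillates* if it is uniformly bounded and converges weakly to $0$.
- $\mathbb F$ is the free group on $k$ generators, $e$ is its unit, and $|v|$ is the length of $v\in\mathbb F$.

## 1 Control problems with variable delays

### 1.1 The problem statement

A *delay tuple* is an element $r\in C^2(I,\mathbb R^k)$ with $r_i(t)<t$ and $r_i'(t)>0$ on $I$. Write $u^r(t)=\big(u(t),u(r_1(t)),\dots,u(r_k(t))\big)$. We consider the problem with free end point
$$J\big(x(\cdot),u(\cdot)\big)=\int_0^Tf\big(t,x(t),u^r(t)\big)\,dt\to\inf,\tag{1.1}$$
$$\dot x(t)=\varphi\big(t,x(t),u^r(t)\big),\qquad x(0)=x_0,\tag{1.2}$$
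$$u(t)\in U,\qquad u(t)=u_0\in U\ \text{ for }t<0.\tag{1.3}$$
Controls are measurable and $U$ is a compact subset of a Euclidean space. The maps $f,\varphi,f_x,\varphi_x$ are measurable in $t$, continuous in the other variables, and bounded on bounded sets. An admissible process $(x_*(\cdot),u_*(\cdot))$ is a *strong local minimum* if it minimizes $J$ among the admissible processes whose trajectories are uniformly close to $x_*(\cdot)$.

The Pontryagin function is $H=\langle p,\varphi\rangle-f$, and the adjoint is determined by
$$\dot p(t)=-H_x\big(t,x_*(t),u_*^r(t),p(t)\big),\qquad p(T)=0.\tag{1.4}$$
There is no abnormal case, since a vanishing cost multiplier would force $p=0$. The *integral maximum condition* reads
$$\mathcal H(u):=\int_0^TH\big(t,x_*(t),u^r(t),p(t)\big)\,dt\le\mathcal H(u_*)\quad\text{for all controls }u(\cdot).\tag{1.5}$$
We say that *the integral maximum principle is valid for $r$* if (1.5) holds at every strong local minimum of every problem (1.1)–(1.3) with these delays.

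Our test problem, with $\varepsilon>0$, is
$$J_\varepsilon(u)=\int_0^T\big[x^2+\varepsilon(1-u^2)\big]dt+\mathcal D(u)\to\inf,\qquad\dot x=u,\quad x(0)=0,\quad|u|\le1,\tag{1.6}$$
where
$$\mathcal D(u)=\sum_{i=1}^k\int_{\{r_i\ge0\}}\big(u(t)-u(r_i(t))\big)^2dt .$$

**Definition 1.1.** The *delay graph* has vertex set $I$ and joins $t$ to $r_i(t)$ whenever $r_i(t)\ge0$. It is *hyperfinite* if one can delete a Borel set of arbitrarily small measure so that all remaining components are finite. The *overlap* of $r$ is
$$\Theta(r)=\sum_{i=1}^k\int_{\{r_i\ge0\}}\min\{1,r_i'(t)\}\,dt .$$

The overlap is continuous in the $C^1$ topology. For constant delays $r_i(t)=t-\delta_i$ it equals $\sum_i(T-\delta_i)^+$.

### 1.2 Almost all delays

Fix a smooth function $b:\mathbb R\to[0,1]$ with support in $[-1,1]$ and $b=1$ on $[-\frac34,\frac34]$. Let $\omega_{i,n,m}$ be independent random variables with density $\varrho(\omega)=(1-|\omega|)^+$. For a delay tuple $r^0$ put
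$$r_i(t)=r_i^0(t)+\sum_{n\ge n_0}\lambda_n^{\,n}\sum_m\omega_{i,n,m}\,b\Big(\frac t{\lambda_n}-m\Big),\qquad\lambda_n=2^{-2^{n^2}}.\tag{1.7}$$
We call $n$ the *level* of $\omega_{i,n,m}$. The series converges in $C^\infty$, uniformly in the coefficients, and tends to zero as $n_0\to\infty$.

Let $m_0=\min_{i,t}\min\{1,\,t-r_i^0(t),\,(r_i^0)'(t)\}$. We call $n_0$ *permissible* if the series and its first derivative are bounded by $m_0/4$ for all values of the coefficients. Then $r$ is again a delay tuple.

**Definition 1.2.** A statement holds *for almost all delays* if it holds with probability one for (1.7), for every delay tuple $r^0$ and every permissible $n_0$.

### 1.3 The Pontryagin maximum principle

**Theorem 1.3.** *For almost all delays the following are equivalent:*

(a) *the integral maximum principle is valid for $r$;*

(b) *the infimum in (1.6) is zero;*

(c) *the delay graph is hyperfinite.*

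*For almost all delays with $\Theta(r)>T$, all three statements are false. The implications* (c) ⇒ (a) ⇒ (b) *hold for every delay tuple.*

Statement (b) does not depend on $\varepsilon$. It says that the controls $1$ and $-1$ can be mixed in equal parts, consistently with the delays. The substance of the theorem is the implication (b) ⇒ (c).

A set is *shy* [10] if it lies in a Borel set all of whose translates are null for one compactly supported probability measure. Shy sets have empty interior.

**Corollary 1.4.** *Let $2\le q\le\infty$. The delay tuples of class $C^q$ with $\Theta(r)>T$ for which the integral maximum principle is valid form a shy subset of $C^q(I,\mathbb R^k)$.*

**Remark 1.5.** In general our counterexample is (1.6) with a small additional term that is only measurable in $t$. Section 1.5 removes this term for two nearly constant delays and long enough horizons. We do not prove failure on an open set of delays, and real analytic perturbations are not covered. The pointwise maximum condition is not called into question. □

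### 1.4 The proof of the equivalence

**(c) ⇒ (a).** This is a partition argument in the spirit of [20]. Let $w$ differ from $u_*$ on a set of measure at most $\alpha$. Then $w^r$ and $u_*^r$ differ on a set of measure $O(\alpha)$, and the trajectories differ by $O(\alpha)$. Integration by parts with (1.4), followed by dominated convergence, gives
$$0\le J(x_w,w)-J(x_*,u_*)=-\big[\mathcal H(w)-\mathcal H(u_*)\big]+o(\alpha),\tag{1.8}$$
uniformly in $w$.

Let $u$ be any control, and let $Z$ be such that the graph on $I\setminus Z$ has finite components. Put $\tilde u=u_*$ on $Z\cup\bigcup_ir_i(Z)$ and $\tilde u=u$ elsewhere. For a union $A$ of components, let $w_A=\tilde u$ on $A$ and $w_A=u_*$ elsewhere. Then $w_A^r=\tilde u^r$ on $A$ and $w_A^r=u_*^r$ off $A$.

Order the components by their least points. Since each component is a null set, we can split $I\setminus Z$ into $M$ unions $A_1,\dots,A_M$ of equal measure. By (1.8),
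$$\mathcal H(\tilde u)-\mathcal H(u_*)=\sum_{j=1}^M\big[\mathcal H(w_{A_j})-\mathcal H(u_*)\big]\le M\cdot o(1/M).$$
Letting $M\to\infty$ and then $|Z|\to0$ yields (1.5).

**(a) ⇒ (b).** Let $(x_*,u_*)$ be any process of (1.6). Its adjoint satisfies $\dot p=2x_*$, so $\int_0^Tpu_*\,dt=-2\|x_*\|^2$. For the controls equal to $1$ and $-1$ on $I$ we obtain
$$\tfrac12\big[\mathcal H(1)+\mathcal H(-1)\big]-\mathcal H(u_*)=J_\varepsilon(u_*)+\|x_*\|^2.\tag{1.9}$$
Suppose that $\mu=\inf J_\varepsilon>0$, and let $0<\alpha<\mu/T$. The controls form a complete metric space in $L_1$, on which $J_\varepsilon$ is continuous. By Ekeland's principle [9], some control $u_*$ minimizes
$$J_\varepsilon(u)+\alpha\int_0^T|u(t)-u_*(t)|\,dt .$$
For this problem the right side of (1.9) decreases by $\alpha T$ and remains positive. Thus (1.5) fails at a global minimum.

**(b) ⇒ (c), almost surely.** Let $J_\varepsilon(u_\nu)\to0$. Then $(u_\nu)$ oscillates, $u_\nu^2\to1$ in $L_1$, and $\mathcal D(u_\nu)\to0$. If the graph is not hyperfinite, Lemmas A.2 and B.3 provide an expanding set $Y$ with $|Y|>0$. Theorem C.1 then gives $\liminf\mathcal D(u_\nu)\ge c|Y|>0$, a contradiction.

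The assertion on $\Theta(r)>T$ follows from Lemmas A.2 and B.1. ■

**Proof of Corollary 1.4.** The tuples in question lie in the set $S$ of delay tuples with $\Theta>T$ and $\inf J_1=0$. This set is Borel, since $\inf J_1$ is an infimum of continuous functions of $r$. As the measure take the law of the series in (1.7) with $n_0=1$, and let $r^0\in C^q$ be arbitrary.

If $r\in S$, then for large $n$ the partial sum of (1.7) over the levels below $n$ is a delay tuple for which $n$ is permissible. Condition on these levels. By Theorem 1.3 and Fubini's theorem, $r\in S$ has probability zero. ■

### 1.5 A Bolza problem with two delays

Let $\delta_1,\delta_2>0$. Let $\delta_0$ be the largest number of which both are integer multiples, with $\delta_0=0$ if they are incommensurable. Neighbourhoods are $C^1$ neighbourhoods of $(t-\delta_1,t-\delta_2)$.

**Theorem 1.6.**

(a) *If $T<\delta_1+\delta_2$, the integral maximum principle is valid for all delay pairs in a neighbourhood.*

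(b) *If $T>\delta_1+\delta_2$, it is invalid for almost all delay pairs in a neighbourhood.*

(c) *If $T>\delta_1+\delta_2+\delta_0$, there are a neighbourhood and an $\varepsilon_0>0$ with the following property. For almost all delay pairs in it and all $0<\varepsilon\le\varepsilon_0$, problem (1.6) has a global minimum, but none of its processes satisfies (1.5).*

**Proof.** (a) Near the constant pair we have $r_1(r_2(T))<0$. Put $\Phi(t)=r_1(t)$ if $r_1(t)\ge0$, $\Phi(t)=r_2^{-1}(t)$ if $t\le r_2(T)$, and $\Phi(t)=t$ otherwise. The cases are disjoint, and every edge has the form $\{t,\Phi(t)\}$.

The equivalence relation generated by a countable-to-one Borel map is an increasing union of Borel equivalence relations $R_m$ with finite classes [8, Section 8]. Delete the points that have a neighbour outside their $R_m$-class. Their measure tends to zero, so the graph is hyperfinite and Theorem 1.3 applies.

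(b) At the constant pair, $\Theta=2T-\delta_1-\delta_2>T$.

(c) By Lemma B.4 and Theorem C.1 there is an $\varepsilon_0>0$ such that, almost surely, the form $Q(g)=\mathcal D(g)-\varepsilon\|g\|^2$ satisfies $\liminf Q(g_\nu)\ge0$ for all $\varepsilon\le\varepsilon_0$ and all oscillating sequences. Take a minimizing sequence $u_\nu$ with weak limit $u_*$. The trajectories converge uniformly, and
$$Q(u_\nu)=Q(u_*)+Q(u_\nu-u_*)+o(1).$$
Hence $u_*$ is a global minimum. On the other hand $J_\varepsilon(u)>0$ for every control, because $x\equiv0$ excludes $u^2\equiv1$. By (1.9), no process satisfies (1.5). ■

# Appendix

## A Random delays

### A.1 Words and paths

Fix $r^0$ and $n_0$. Continue each function $t-r_i^0(t)$ slightly beyond $I$, flatten it, and join the two constant ends slowly. This gives a $C^2$ function with a large integer period $\Lambda$, for which $t-r_i^0(t)$ and $(r_i^0)'$ stay above $m_0/2$. Take the index $m$ in (1.7) modulo $\Lambda/\lambda_n$.

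For large $\Lambda$ the law of $r$ on $I$ is unchanged, and the $r_i$ are diffeomorphisms of $\mathbb T=\mathbb R/\Lambda\mathbb Z$. They define an action of $\mathbb F$. From now on $x,y$ denote points of $\mathbb T$. The pairs $x,r_ix\in I$ are exactly the edges of the delay graph. There is a constant $L$ such that, for all values of the coefficients,
$$L^{-1}\le r_i'\le L,\qquad|r_i''|\le L,\qquad\operatorname{dist}(r_ix,x)\ge L^{-1}.$$

A *word* is a string $w=\sigma_N\cdots\sigma_1$ in the letters $r_i^{\pm1}$ and $e$. Its *path* from $x$ is given by
$$y_j=\sigma_j\cdots\sigma_1x,\qquad\tau_j=\log(\sigma_j\cdots\sigma_1)'(x).$$
A step with $\sigma_j=r_i^{\pm1}$ has *label* $i$. Its *source* is the point at which $r_i$ is evaluated: $y_{j-1}$ if $\sigma_j=r_i$, and $y_j$ if $\sigma_j=r_i^{-1}$. In a reduced word, the sources of two steps with the same label have different indices.

Fix a level $n$ and write $\lambda=\lambda_n$. Let $\mathfrak F_n$ be the $\sigma$-algebra of the coefficients of level below $n$. We call the other coefficients *high*. A bar indicates that all high coefficients are set to zero.

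- The pair $(x,w)$ is *tame* if $N\le1/\lambda$ and $\max_j|\tau_j|\le\log(1/\lambda)$ for some values of the high coefficients.
- A step of a reduced word is *isolated* if, on the barred path, its source is more than $2\lambda$ away from the sources of all other steps with the same label.

Both properties depend only on $x$, the word and $\mathfrak F_n$.

**Lemma A.1.** *Let $n$ be large and $(x,w)$ tame.*

(a) *For all values of the high coefficients, $y_j$ and $\tau_j$ differ from $\bar y_j$ and $\bar\tau_j$ by at most $\lambda^{n-5}$. The same bound holds for their derivatives with respect to any coefficient of level $n$.*

(b) *Suppose that the reduced form of $w$ has an isolated step. Then there is a coefficient $\omega$ of level $n$, whose index is determined by $x,w,\mathfrak F_n$, such that always $|\partial_\omega y_N|\ge\lambda^{n+3}$ and $\log|\partial_\omega y_N|$ is $1$-Lipschitz in $\omega$.*

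**Proof.** (a) Move the high coefficients along a segment starting at values that witness tameness. The velocity of $r_i$ is $O(\lambda^n)$ and that of $r_i'$ is $O(\lambda^{n-1})$. Therefore
$$\dot y_j=\sigma_j'(y_{j-1})\dot y_{j-1}+O(\lambda^n),\qquad\dot\tau_j=\dot\tau_{j-1}+O\big(|\dot y_{j-1}|+\lambda^{n-1}\big).$$
As long as $\max|\tau_j|\le\log(1/\lambda)+1$, this gives $\dot y_j=O(\lambda^{n-3})$ and $\dot\tau_j=O(\lambda^{n-4})$. The proviso therefore holds on the whole segment, hence for all values. The same calculation bounds the partial derivatives.

(b) The pairs $(y_j,\tau_j)$ of the reduced word occur among those of $w$, so we may assume that $w$ is reduced. Let the isolated step have label $i$, and choose $m$ with $m\lambda$ within $\lambda/2$ of its barred source. By (a), the function $b(\cdot/\lambda-m)$ always equals $1$ near the source of this step. It always equals $0$ near the sources of the other steps with label $i$.

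For $\omega=\omega_{i,n,m}$ it follows that $\partial_\omega y_N=\pm\lambda^ne^{\tau_N-\tau_{j}}$, where $y_j$ is the end of the isolated step that is not its source. Now apply (a). ■

### A.2 Short cycles are rare

Let $B(\gamma,\varepsilon)$ be the set of $x$ with $\operatorname{dist}(vx,x)\le\varepsilon$ for some $v\in\mathbb F$ with $1\le|v|\le\gamma$.

**Lemma A.2.** *For large $n$,*
$$\mathbb E\,\big|B(2^{n/3},\lambda_n^{1/2})\big|\le2^{-n^3}.$$
*In particular, almost surely the action of $\mathbb F$ is free outside a null set.*

**Proof.** We double the word length from one level to the next. Put $n'=\lceil n/2\rceil$, $B_{-1}=\emptyset$ and
$$B_m=B\big(2^m+1,\lambda_{n'+m+1}^{1/2}\big),\qquad0\le m\le n-n'-1 .$$
Consider a reduced word of length $1\le l\le2^m+1$ at level $\nu=n'+m$. It is tame at every $x$. We claim that it has an isolated step if its path avoids $B_{m-1}$.

For $m=0$, two steps with the same label have sources $y$ and $r_iy$, which are at least $1/L$ apart. For $m\ge1$, the source of step $\lceil l/2\rceil$ is within $2^{m-1}+1$ steps of every other point of the path. It is therefore more than $\lambda_\nu^{1/2}$ away from each of them. By Lemma A.1(a) the step is isolated.

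By Lemma A.1(b), a word with an isolated step returns to within $\lambda_{\nu+1}^{1/2}$ of $x$ with conditional probability at most $2\lambda_{\nu+1}^{1/2}\lambda_\nu^{-\nu-3}\le\lambda_{n'}$. The number of words and their derivatives grow at most exponentially with the length. Hence
$$\mathbb E|B_m|\le C^{2^m}\big(\mathbb E|B_{m-1}|+\lambda_{n'}\big).$$
For the last $m$ this gives $\mathbb E|B_m|\le nC^{2^n}\lambda_{n'}\le2^{-n^3}$, and $B_m\supseteq B(2^{n/3},\lambda_n^{1/2})$. The fixed points of any $v\ne e$ lie in the latter set for all large $n$. ■

## B Expanding sets

The first lemma is a variant of the cost bound for hyperfinite forests, cf. Levitt [13].

**Lemma B.1.** *If the action is free almost everywhere and the delay graph is hyperfinite, then $\Theta(r)\le T$.*

**Proof.** Measure the edges $\{t,r_i(t)\}$ by $\min(1,r_i')\,dt$. Delete a set $Z$ so that finite components remain. The edges meeting $Z$ have measure at most $2k|Z|$.

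Almost all remaining components are trees. Orient their edges towards the least point. Each point is then the tail of at most one edge, and a set of these edges has measure at most that of its set of tails. Thus $\Theta(r)\le T+2k|Z|$. ■

**Definition B.2.** A Borel set $Y\subseteq I$ is *$\eta$-expanding*, $\eta>0$, if for almost all $x$ and all finite $V\subset\mathbb F$ with $Vx\subseteq Y$,
$$\sum_{v\in\partial V}v'(x)\ge\eta\sum_{v\in V}v'(x),\qquad\partial V=\{r_i^{\pm1}v\notin V:\ v\in V,\ r_i^{\pm1}vx\in Y\}.$$

The next lemma is essentially Kaimanovich's criterion [12].

**Lemma B.3.** *If the action is free almost everywhere and the delay graph is not hyperfinite, there is an expanding set of positive measure.*

**Proof.** Choose $\eta>0$ so that deleting a set of measure at most $\eta T$ never leaves only finite components. Start with $Y=I$. Whenever some $S\subseteq Y$ has finite components and its outer boundary in $Y$ has measure less than $\eta|S|$, remove $S$ and this boundary from $Y$. Each removal has positive measure, so the process ends at a countable ordinal.

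The removed sets $S$ are pairwise non-adjacent, and their boundaries have total measure at most $\eta T$. Hence the final set $Y$ is not null.

Suppose that $Y$ is not $\eta$-expanding. Then one pair $(V,\partial V)$ violates the inequality on a set $E$ of positive measure. By freeness we can shrink $E$ until the sets $vE$, $v\in V\cup\partial V$, are disjoint. Then $S=VE$ has finite components and outer boundary $(\partial V)E$. It could still be removed, a contradiction. ■

**Lemma B.4.** *Let $k=2$ and $T>\delta_1+\delta_2+\delta_0$. For some $\eta>0$, the interval $I$ is $\eta$-expanding for all delay pairs in a neighbourhood of the constant pair.*

**Proof.** Consider the subforest $\{v:vx\in I\}$ of the Cayley tree. Call the moves $r_1^{-1},r_2$ *forward* and their inverses *backward*. Near the constant pair, every point of $I$ admits a forward and a backward move within $I$. So all degrees are at least $2$, and a chain of vertices of degree $2$ consists of forced forward moves.

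In a small neighbourhood these chains have at most $M$ v
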